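\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\tr}{{\sf T}}
\newcommand{\TA}{{\rm TA}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Number of JST Averages Needed to Approach the Kalman Time Scale of a Heterogeneous Clock Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For identical atomic clocks, one run of the generalized Japan Standard Time algorithm (JST-algo) reproduces the time scale of the Kalman filter. In this paper, we ask how many runs with different fixed weights are needed for unequal clocks, if fusing their outputs must match the optimal error covariance within a factor $1+\varepsilon$. We consider any number of independent Gaussian clocks of order $n\ge2$, compared without observation noise, whose noise ratios lie in a fixed box. We determine the worst-case number of runs up to constant factors as $\varepsilon\to0$. With a constant sampling period, it grows like $\log(1/\varepsilon)$ for post-processing of a two-sided infinite record, like $\log^{\min(n-1,2)}(1/\varepsilon)$ in real time at steady state, and like $\log^{\min(n-1,3)}(1/\varepsilon)$ when the start-up after calibration is included. With the worst irregular sampling, it grows like $\log^{n-1}(1/\varepsilon)$. In the last two cases we also show that every real-time algorithm that uses all the clocks can be imitated from the JST outputs, over any finite operating interval, within the same factor $1+\varepsilon$.
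\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{time} scale is computed from the measured differences between atomic clocks, whose deviations are commonly modeled by repeated integrals of white noises \cite{zucca}. The JST-algo forms one average of the predicted clock readings with fixed weights. The Kalman filter tracks the full state of every clock \cite{galleani}. Yan, Kawaguchi, Yano, Hanado, and Ishizaki \cite{yan} generalized the JST-algo to clocks of order $n$. They proved that, for a homogeneous ensemble with equal weights, it generates the same averaged atomic time as the Kalman filter, and they observed that it is much cheaper to run.

For unequal clocks, the best weights depend on the averaging time. Greenhall \cite{greenhall} combined short-term weights with Kalman frequency estimates, and Percival and Senior \cite{percival} used different weights on different wavelet scales. Ishizaki \emph{et al.} \cite{ishizaki} identified the stationary Kalman filter with the ensemble mean of best long-term stability and combined it with the mean of best short-term stability. Dey \emph{et al.} \cite{dey} treated mixed ensembles in the same framework. These designs suggest a question that, to our knowledge, has not been studied: \emph{how many fixed-weight averages retain the information that the Kalman filter extracts from the whole ensemble?}

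In this paper, we run the JST-algo $r$ times with different weights and fuse the $r$ resulting time scales. We assume noise-free comparisons and noise ratios in a fixed box. We show that the least $r$ that guarantees a loss factor $1+\varepsilon$ in error covariance, for all ensembles of all sizes, is of exact order $\log^e(1/\varepsilon)$, where $e$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Sampling & Operation & $e$\\ \hline
constant & post-processing, infinite record & $1$\\
constant & real time, steady state & $\min(n-1,2)$\\
constant & real time, from calibration & $\min(n-1,3)$\\
worst case & real time, from calibration & $n-1$\\ \hline
\end{tabular}
\end{center}
Thus, under regular sampling, each end of the data record costs one logarithm until the exponent reaches $n-1$. None of this is visible for second-order clocks. For the third-order clocks simulated in \cite{yan}, real-time operation already squares the order of growth.

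The closest mathematical work concerns low-rank approximation of parametric inverses. Bachmayr and Cohen \cite{bachmayr} bound the ranks of polynomial expansions for elliptic equations and show that structure can lower them. Our upper bounds follow this idea, together with the path argument for band matrices in \cite{demko} and a matrix Kantorovich inequality \cite{marshall}. For the scalar kernel $1/(x-y)$, which underlies the case $n=2$, Moussa \cite{moussa} found the optimal low-rank approximation in relative error. The main contribution here is the set of matching lower bounds for every order. We also use Arveson's distance formula \cite{arveson} to show that the loss factor is exactly the cost of imitating arbitrary real-time algorithms.

\noindent\textbf{Notation}~Inequalities between symmetric matrices or operators are in the positive semidefinite order, and $\|\cdot\|$ is the operator norm. For $\alpha\in\mathbb N^e$ with $\mathbb N=\{0,1,\ldots\}$, we write $b^\alpha=\prod_ib_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Throughout, $d:=n-1\ge1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$, the box $\mathcal S$ defined below, and the sampling period.

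\section{Preliminaries}
\subsection{Atomic Clock Ensemble}
As in \cite{yan}, the time deviation of clock $j\in\{1,\ldots,m\}$ is a polynomial of degree less than $n$ plus
\begin{equation}\label{eq:model}
x^j(t)=\sum_{i=1}^n\int_0^t\frac{(t-t')^{i-1}}{(i-1)!}\,\xi_i^j(t')\,dt',
\end{equation}
where the $\xi^j_i$ are independent white Gaussian noises with known intensities $\sigma_i^j>0$. The polynomial is assumed known from a calibration at $t=0$. The differences $x^j-x^m$ are measured without noise at times $0<t_1<t_2<\cdots$.

We call $s^j:=(\sigma_2^j,\ldots,\sigma_n^j)/\sigma_1^j$ the \emph{shape} of clock $j$, and assume that all shapes lie in a fixed box
\[
\mathcal S=\prod\nolimits_{i=1}^d[s_i^0,\kappa s_i^0],\qquad s^0_i>0,\quad\kappa>1.
\]
The number $m$ and the levels $\sigma^j_1$ are unrestricted.

\subsection{Bank of JST Averages}
A \emph{bank} of size $r$ is a list $B=(\beta^1,\ldots,\beta^r)$ of linearly independent vectors in $\mathbb R^m$, each with entries summing to one. By \cite[Theorem~1]{yan}, the generalized JST-algo with weights $\beta^l$ and exact initial state generates a time scale with error
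\[
\TA^l=\sum\nolimits_j\beta_j^lx^j .
\]
The differences $\TA^l-\TA^1$ are known from the measurements. The bank is therefore an ensemble of $r$ correlated virtual clocks of order $n$. Forming it costs $O(mr)$ operations per step for fixed $n$, and its Kalman filter has $nr$ states.

A \emph{record} is a list of linear functionals of \eqref{eq:model}, the same for all clocks, such as the values at $t_1,\ldots,t_k$. When a record is fixed, $x^j$ and $\TA^l$ denote the corresponding vectors. The covariance of $x^j$ is $K_j=\sigma_1^jK(s^j)$, where $K(s)$ is affine in $s$ and
\begin{equation}\label{eq:box}
K_0\le K(s)\le\kappa K_0,\qquad K_0:=K(s^0),\quad s\in\mathcal S.
\end{equation}
The optimal error covariance attainable from the bank is
\[
P_B:=\Cov(\TA^1\mid \TA^2-\TA^1,\ldots,\TA^r-\TA^1).
\]
By the Gauss--Markov theorem, $P_B$ is the least value of $\sum_jX_jK_jX_j^\tr$ over all
\begin{equation}\label{eq:GM}
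X_j=\sum\nolimits_l\beta_j^lG_l\quad\text{with}\quad\sum\nolimits_jX_j=I,
\end{equation}
where the $G_l$ are matrices, or bounded operators for infinite records. When all clock differences are used, the optimum is
\[
P=J^{-1},\qquad J:=\sum\nolimits_jK_j^{-1}.
\]
For the record $t_1,\ldots,t_k$, this is the error covariance of the Kalman smoother. Its last diagonal entry is the error variance of the Kalman filter after the $k$th measurement.

\subsection{Modes of Operation}
Suppose that $t_k=k\tau$. Let $\eta[a]$ be the $n$th backward difference at time $a\tau$ of a clock that has run since $t=-\infty$. This sequence is stationary. We consider four sets of records.
\begin{itemize}
\item[M1:] \emph{Post-processing:} the record $(\eta[a])_{a\in\mathbb Z}$.
\item[M2:] \emph{Real time, steady state:} the record $(\eta[a])_{a\le0}$.
\item[M3:] \emph{Real time from calibration:} the values of \eqref{eq:model} at $\tau,\ldots,k\tau$, for all $k\ge1$.
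\item[M4:] \emph{Irregular sampling:} the values of \eqref{eq:model} at $t_1,\ldots,t_k$, for all $k\ge1$, where $(t_k)$ is any given sequence.
\end{itemize}
The \emph{loss} of a bank in a mode is the least $\Lambda$ such that $P_B\le\Lambda P$ for all records of the mode. Let $r_i(\varepsilon)$ be the least $r$ such that every ensemble with shapes in $\mathcal S$ has a bank of size at most $r$ with loss at most $1+\varepsilon$ in mode M$i$. For $r_4$ we also take the worst sampling sequence, on which the bank may depend.

\subsection{Covariances Under a Constant Sampling Period}\label{sec:toep}
The loss does not change when one invertible linear map is applied to the records of all clocks. In M3 we therefore use the $n$th differences $\tilde\eta[1],\ldots,\tilde\eta[k]$ of \eqref{eq:model}, with $x(t)=0$ for $t\le0$, and write $K^{(k)}(s)$ for their covariance.

The variable $\eta[a]$ depends only on the noises in $[(a-n)\tau,a\tau]$, and $\tilde\eta[a]$ is obtained from it by deleting the noises before $t=0$. Hence the covariances in M1--M3 have bandwidth $d$. They are Toeplitz, except for the $d\times d$ block of the oldest samples in M3.

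Up to a constant factor, $\xi_n$ enters $\eta[a]$ through the B-spline of order $n$ on $[(a-n)\tau,a\tau]$. On each sampling interval, the $n$ B-splines that do not vanish are linearly independent \cite{deboor}. Summing over the intervals gives
\begin{equation}\label{eq:spec}
cI\le K(s)\le CI
\end{equation}
for all $s\in\mathcal S$ and all records of M1--M3.

The spectral density $S_s$ of $\eta$ is a polynomial of degree at most $d$ in $z+z^{-1}$, and it is positive on $|z|=1$. The contribution of $\xi_i$ vanishes at $z=1$ to order exactly $2(n-i)$, because it is the $(n-i)$th difference of a sequence with positive density. Hence the $n$ contributions form a basis of these polynomials.

Write $S_s=|g|^2$ on $|z|=1$, where $g$ is a real polynomial of degree at most $d$ with $g(0)>0$ and no zeros in $|z|\le1$. Let $1/g(z)=\sum_{u\ge0}h_uz^u$. Index the samples by their lags $u,v\ge0$ from the newest one, and let $H(f)$ be the lower triangular Toeplitz operator with symbol $f$. In M2 we have $K=H(g)^\tr H(g)$, so that $G:=K^{-1}$ satisfies
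\begin{equation}\label{eq:G}
G=H(1/g)H(1/g)^\tr,\qquad G_{uv}=\sum_{i=0}^{\min(u,v)}h_{u-i}h_{v-i}.
\end{equation}

\section{Main Results}
\subsection{Imitation of Real-Time Algorithms}
A \emph{real-time algorithm} on $t_1,\ldots,t_T$ corrects the time scale at step $k$ by a possibly nonlinear function $\phi_k$ of the data up to $t_k$. Its error is $\epsilon[k]=\TA^1(t_k)-\phi_k$, which we assume square integrable. The data are either all clock differences or only the differences within the bank. Write $P^{(k)}$ and $P_B^{(k)}$ for $P$ and $P_B$ on the record $t_1,\ldots,t_k$.

\begin{theorem}\label{thm:imit}
For any bank, sampling sequence, horizon $T$, and $\Lambda\ge1$, the following are equivalent.
\begin{enumerate}
\item $P_B^{(k)}\le\Lambda P^{(k)}$ for $k=1,\ldots,T$.
\item For every real-time algorithm on all clocks, with error $\epsilon\in\mathbb R^T$, there is a linear real-time algorithm on the bank whose error satisfies $\mathbb E[\epsilon_B\epsilon_B^\tr]\le\Lambda\,\mathbb E[\epsilon\epsilon^\tr]$.
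\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1). Conditional expectation minimizes the second moment matrix of the error, so the leading $k\times k$ block of $\mathbb E[\epsilon\epsilon^\tr]$ is at least $P^{(k)}>0$. Write $\Lambda\mathbb E[\epsilon\epsilon^\tr]=LL^\tr$ with $L$ lower triangular, and put $\chi=L^{-1}\TA^1$. Let $\mathcal Y_k$ be the span of the bank differences up to $t_k$. Since $L$ is triangular,
\begin{equation}\label{eq:corner}
\Cov(\chi[1],\ldots,\chi[k]\mid\mathcal Y_k)\le I,\qquad k=1,\ldots,T.
\end{equation}

Form the matrix whose $k$th row lists the coordinates of $\chi[k]$ in an orthonormal basis with blocks spanning $\mathcal Y_1,\mathcal Y_2\ominus\mathcal Y_1,\ldots,\mathcal Y_T\ominus\mathcal Y_{T-1},\mathcal Y_T^\perp$. Subtracting an element of $\mathcal Y_k$ from $\chi[k]$ changes the first $k$ blocks of row $k$ arbitrarily. Arveson's formula \cite{arveson} states that the least norm attainable by such changes is the largest norm of a corner formed by rows $1,\ldots,k$ and blocks $k+1,\ldots,T+1$. By \eqref{eq:corner}, these corners have norm at most one. Thus there are $\psi[k]\in\mathcal Y_k$ with $\Cov(\chi-\psi)\le I$. The algorithm with error $\epsilon_B=\TA^1-L\psi$ is causal and has covariance at most $LL^\tr$.

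Conversely, assume 2) and take $a\in\mathbb R^k$ with $a_k\ne0$. Let the full-data algorithm make its only correction at step $k$, equal to $a_k^{-1}$ times the conditional mean of $\sum_{i\le k}a_i\TA^1(t_i)$. Then $\sum_ia_i\epsilon[i]$ has variance $a^\tr P^{(k)}a$. For every bank algorithm, the corresponding second moment is at least $a^\tr P_B^{(k)}a$. Such vectors $a$ are dense, so 1) follows.
\end{proof}

\begin{remark}
The mean square time error and the Allan and Hadamard variances at all averaging times are positive linear functionals of $\mathbb E[\epsilon\epsilon^\tr]$. Hence, in M3 and M4, a bank of loss $\Lambda$ supports one algorithm that is within the factor $\Lambda$ of a given design in all these measures at once.
\end{remark}

\subsection{Sufficient Number of JST Averages}
\begin{lemma}\label{lem:up}
Let $\mathcal U$ be an $r$-dimensional space of real functions on $\mathcal S$, and let $0\le\delta<1$. Suppose that for each record of a mode there is a symmetric $X(s)$, with all entries in $\mathcal U$, such that
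\begin{equation}\label{eq:rel}
(1-\delta)K(s)^{-1}\le X(s)\le(1+\delta)K(s)^{-1},\quad s\in\mathcal S.
\end{equation}
Then every ensemble has a bank with positive weights, size at most $r$, and loss at most $1/(1-\delta^2)$ in this mode.
\end{lemma}

\begin{proof}
The vectors $(f(s^j)/\sigma_1^j)_{j}$, $f\in\mathcal U$, form a subspace of $\mathbb R^m$. A diagonal entry of $X$ gives a positive vector in it, so the subspace has a basis of positive vectors with sum one. Take this basis as the bank.

Let $Z_j=X(s^j)/\sigma_1^j$, $Z=\sum_jZ_j$, and $\mu=1-\delta^2$. Then $X_j=Z^{-1}Z_j$ has the form \eqref{eq:GM}. The spectrum of $K_j^{1/2}Z_jK_j^{1/2}$ lies in $[1-\delta,1+\delta]$, so $Z_jK_jZ_j\le2Z_j-\mu K_j^{-1}$. Since $(Z-\mu J)J^{-1}(Z-\mu J)\ge0$, we obtain
\[
\sum\nolimits_jZ_jK_jZ_j\le2Z-\mu J\le\mu^{-1}ZJ^{-1}Z .
\]
Therefore $P_B\le\mu^{-1}P$.
\end{proof}

\begin{theorem}\label{thm:up}
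For an integer $\ell\ge1$, let $D=d(\ell-1)+1$ and
\[
\Lambda_\ell=\Bigl(\frac{1+\varrho^{2\ell}}{1-\varrho^{2\ell}}\Bigr)^2,\qquad
\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
For every ensemble with shapes in $\mathcal S$, the following hold.
\begin{enumerate}
\item The $\binom{\ell+d-1}{d}$ weight vectors
\begin{equation}\label{eq:weights}
\beta^{(\alpha)}_j\propto(s^j)^\alpha/\sigma_1^j,\qquad\alpha\in\mathbb N^d,\quad|\alpha|<\ell,
\end{equation}
with dependent ones discarded, have loss at most $\Lambda_\ell$ in all four modes and for all sampling sequences.
\item Loss at most $\Lambda_\ell$ is attained by a bank of size at most $D$ in M1, and by one of size at most $D(D+1)/2$ in M2.
\item In M3, a bank of size at most $C\ell^3$ has loss at most $1+2^{-\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Chebyshev polynomial of $[1,\kappa]$ gives a polynomial $\pi$ of degree $\ell-1$ with
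\[
|1-x\pi(x)|\le\delta:=2\varrho^\ell/(1+\varrho^{2\ell}),\qquad 1\le x\le\kappa.
\]
By \eqref{eq:box}, $X(s)=\pi(K_0^{-1}K(s))K_0^{-1}$ satisfies \eqref{eq:rel}, and $1/(1-\delta^2)=\Lambda_\ell$. The entries of $X(s)$ are polynomials of degree less than $\ell$ in $s$. Lemma~\ref{lem:up} and its proof give 1).

For 2), it suffices to place all $X(s)$ in one space of operators of the stated dimension. In M1, the symbol of $X(s)$ is $Q/S_{s^0}^\ell$, where $Q$ is a polynomial of degree less than $D$ in $z+z^{-1}$.

In M2, $X(s)$ is a linear combination of the Taylor coefficients of order less than $\ell$ of $\theta\mapsto(K_0+\theta K(s))^{-1}$. Let $g_\theta$ be the spectral factor of $S_{s^0}+\theta S_s$. It is a polynomial of degree at most $d$ and is analytic in $\theta$ near $0$. Expanding $1/g_\theta$ in powers of $(g_\theta-g_0)/g_0$ shows that its Taylor coefficients of order less than $\ell$ lie in
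\[
\mathcal V=\{Q(z)/g_0(z)^\ell:\deg Q<D\}.
\]
By \eqref{eq:G}, $X(s)$ lies in the span of the operators $H(f)H(f')^\tr+H(f')H(f)^\tr$ with $f,f'\in\mathcal V$.

For 3), use \eqref{eq:spec} to choose a polynomial $\pi$ of degree $\ell'\le C\ell$ such that $X=\pi(K^{(k)}(s))$ satisfies \eqref{eq:rel} with $\delta=2^{-\ell}$ for all $k$. The entry $X_{ab}$, $1\le a,b\le k$, is a sum over paths from $a$ to $b$ with at most $\ell'$ steps, each of length at most $d$. It vanishes unless $|a-b|\le d\ell'$. As a function of $s$, it is determined by the three integers
\[
b-a,\qquad\min(k-a,\,d\ell'),\qquad\min(a,\,d\ell'+n).
\]
So only $O(\ell^3)$ different functions occur among all entries for all $k$, and Lemma~\ref{lem:up} applies.
\end{proof}

Taking $\ell$ proportional to $\log(1/\varepsilon)$ gives the four upper bounds stated in the Introduction.

\subsection{Necessary Number Under a Constant Sampling Period}
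For shapes $s^1,\ldots,s^N\in\mathcal S$ and $\nu\in\mathbb R^N$, define
\[
\|\nu\|_*:=\sup\Bigl\|K_0^{1/2}\sum\nolimits_j\nu_jK(s^j)^{-1}K_0^{1/2}\Bigr\|,
\]
where the supremum is over the records of the mode.

\begin{lemma}\label{lem:low}
Suppose that $\|\nu\|_*\ge\delta$ whenever $\max_j|\nu_j|=1$. Then, for the $N$ clocks with shapes $s^j$ and $\sigma_1^j=1$, every bank of size less than $N$ has loss at least $1+\delta^2/N^2$.
\end{lemma}

\begin{proof}
Choose $\nu$ orthogonal to all $\beta^l$ with $\max_j|\nu_j|=1$. Fix a record and change coordinates so that $K_0=I$. Put
\[
U=\sum\nolimits_j\nu_jK_j^{-1},\qquad W=\sum\nolimits_j\nu_j^2K_j^{-1}.
\]
Then $W$ is invertible and $J,W\le NI$. Any $X_j$ as in \eqref{eq:GM} satisfy $\sum_j\nu_jX_j=0$. Hence $\sum_jX_jx^j$ has cross-covariance $I$ with
\[
\sum\nolimits_j(I-\nu_jUW^{-1})K_j^{-1}x^j,
\]
whose covariance is $J-UW^{-1}U$. The Cauchy--Schwarz inequality gives
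\[
P_B\ge(J-UW^{-1}U)^{-1}\ge P+PUW^{-1}UP.
\]
So the loss is at least $1+\|W^{-1/2}UJ^{-1/2}\|^2\ge1+\|U\|^2/N^2$. Take the supremum over the records.
\end{proof}

The next lemma, proved in the Appendix, supplies the shapes. It isolates one term of an exponential sum at one clock.

\begin{lemma}\label{lem:int}
Let $s^*$ be an interior point of $\mathcal S$, and let $\mathcal N\subset\mathcal S$ be a neighborhood of it. Let $b$ be a $\mathbb C^e$-valued map, holomorphic near $s^*$ in $\mathbb C^d$, whose Jacobian at $s^*$ has rank $e$. Let $\mathcal B$ be a finite set of continuous maps $b':\mathcal N\to\mathbb C^e$ with $b'(s^*)\ne b(s^*)$. Then there is $C_0>1$ with the following property. For every $\ell\ge2$ there are $N=\ell^e$ shapes $s^j\in\mathcal N$ and polynomials $\Pi_j(y)=\sum_{|\alpha|\le C_0\ell}\gamma_{j\alpha}y^\alpha$ with $\sum_\alpha|\gamma_{j\alpha}|\le C_0^\ell$ such that
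\[
|\Pi_j(b(s^i))-\delta_{ij}|\le2^{-\ell},\qquad|\Pi_j(b'(s^i))|\le2^{-\ell}
\]
for all $i,j$ and all $b'\in\mathcal B$. Here $\delta_{ij}$ is the Kronecker delta.
\end{lemma}

\begin{theorem}\label{thm:reg}
For every $n\ge2$, box $\mathcal S$, and period $\tau>0$, and for $i=1,2,3$ and all sufficiently small $\varepsilon>0$,
\[
c\log^{e}(1/\varepsilon)\le r_i(\varepsilon)\le C\log^{e}(1/\varepsilon),\qquad e=\min(n-1,i).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:up}. By Lemma~\ref{lem:low}, it remains to find, for all large $\ell$, a set of $N=\ell^e$ shapes with
\begin{equation}\label{eq:goal}
\|\nu\|_*\ge C^{-\ell}\quad\text{whenever}\quad\max\nolimits_j|\nu_j|=1.
\end{equation}

\emph{Step 1: Choice of $s^*$.} By Section~\ref{sec:toep}, the positive multiples of the $S_s$, $s\in\mathcal S$, contain an open set of polynomials of degree at most $d$ in $z+z^{-1}$. So there is an interior point $s^*$ near which
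\[
g(z)=g(0)\prod\nolimits_{l=1}^d(1-p_lz),\qquad h_u=\sum\nolimits_lc_lp_l^u,
\]
with distinct $p_l$, $0<|p_l|<1$, and $c_l\ne0$. We call the $p_l$ roots. They are holomorphic local coordinates for $s\in\mathbb C^d$. A nonzero polynomial in the roots cannot vanish on an open set of real shapes. After moving $s^*$ slightly, we may thus assume that the products $p_lp_{l'}$, $l\le l'$, are distinct and that
\begin{equation}\label{eq:generic}
(1-pq)(1-p'q')+(1-p'q)(1-pq')\ne0
\end{equation}
for all roots $p,p',q,q'$. All estimates below are uniform on a small compact neighborhood $\mathcal N$ of $s^*$.

\emph{Step 2: A criterion for \eqref{eq:goal}.} Fix $b$ and $\mathcal B$ as in Lemma~\ref{lem:int}, independent of $\ell$, and take the shapes it provides. Suppose that there are functions $f_\alpha(s)$, $|\alpha|\le C_0\ell$, and $\omega(s)\ge C^{-\ell}$ such that
\begin{gather}
\Bigl|\sum\nolimits_i\nu_if_\alpha(s^i)\Bigr|\le C\|\nu\|_*\quad\text{for all }\nu,\label{eq:test}\\
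f_\alpha/\omega=A\,b^\alpha+\sum\nolimits_{b'\in\mathcal B}A_{b'}\,(b')^\alpha+E_\alpha.\label{eq:expsum}
\end{gather}
Here the amplitudes $A(s)$, $A_{b'}(s)$ do not depend on $\alpha$ and are bounded by $C$, while $|A|\ge c$ and $|E_\alpha|\le(2C_0)^{-\ell}$. Then
\[
\sum\nolimits_\alpha\gamma_{j\alpha}f_\alpha(s^i)=\omega(s^i)\bigl(A(s^j)\delta_{ij}+O(2^{-\ell})\bigr).
\]
Choose $j$ to maximize $|\nu_j|\omega(s^j)$, multiply by $\nu_i$, and sum over $i$. This gives
\[
|\nu_j|\,\omega(s^j)\,(c-CN2^{-\ell})\le C\,C_0^\ell\,\|\nu\|_* .
\]
Since $|\nu_j|\omega(s^j)\ge C^{-\ell}$, \eqref{eq:goal} follows for large $\ell$. By \eqref{eq:spec}, condition \eqref{eq:test} holds for every entry of $K(s)^{-1}$, for pointwise limits of entries, and for differences of two such functions.

\emph{Step 3: Modes M1 and M2.} Here we take $\omega=1$ and $E_\alpha=0$. In M1, the entry of $K^{-1}$ at distance $u$ from the diagonal is
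\[
f_u=\sum\nolimits_{i\ge0}h_ih_{i+u}=\sum\nolimits_l\frac{c_l}{g(p_l)}\,p_l^u .
\]
Step 2 applies with $e=1$ and $b=p_1$. In M2, \eqref{eq:G} gives
\[
f_{(u,v)}=G_{uv}-G_{u-1,v-1}=h_uh_v=\sum\nolimits_{l,l'}c_lc_{l'}p_l^up_{l'}^v,
\]
where entries with a negative index are zero. If $d\ge2$, Step 2 applies with $e=2$ and $b=(p_1,p_2)$. If $d=1$, set $v=0$ and $b=p_1$.

\emph{Step 4: The start-up transient.} Let $k\ge d$, and let $G_k$ be the leading $k\times k$ block of $G$. By the Schur complement formula, $G_k^{-1}$ is the covariance of $\eta[k],\ldots,\eta[1]$ given $(\eta[a])_{a\le0}$. The variables $\eta[a]-\tilde\eta[a]$ depend only on the noises before $t=0$ and vanish for $a>d$. Therefore
\[
G_k^{-1}=K^{(k)}+Y\Omega Y^\tr,
\]
where the $k\times d$ matrix $Y$ selects the lags $k-1,\ldots,k-d$, and $\Omega$ is the covariance of $(\eta[a]-\tilde\eta[a])_{a=1}^d$ given $(\eta[a])_{a\le0}$.

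The matrix $\Omega$ is positive definite. Otherwise, a nontrivial combination of these $d$ variables would equal a square summable combination of the $\eta[a]$, $a\le0$. Comparing the contributions of $\xi_n$ on $[-\tau,0]$ would contradict the linear independence of the B-splines there. Since $\Omega$ is continuous in $s$, we have $\Omega\ge cI$.

The Woodbury identity gives
\begin{gather*}
(K^{(k)})^{-1}=G_k+G_kYM_kY^\tr G_k,\\
M_k=(\Omega^{-1}-Y^\tr G_kY)^{-1}=\Omega+\Omega Y^\tr(K^{(k)})^{-1}Y\Omega .
\end{gather*}
Thus $cI\le M_k\le CI$. Let $p$ be a root of largest modulus, and let $\bar p$ be the root that is its complex conjugate for real $s$, possibly $p$ itself. By Step 1, all other roots have smaller modulus. By \eqref{eq:G}, $Y^\tr G_kY$ converges with error $O(|p|^{2k})$. Hence $M_k=M+O(|p|^{2k})$ for some $M\ge cI$.

For $u\le k-d$ and $1\le a\le d$, \eqref{eq:G} also gives
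\begin{gather*}
G_{u,k-a}=\sum\nolimits_lc_lp_l^{k-a}\varphi_u(p_l),\\
\varphi_u(y):=\sum_{i=0}^uh_{u-i}y^{-i}=\frac{y^{-u}}{g(y)}-\sum_l\frac{c_l\,y\,p_l}{1-yp_l}\,p_l^u .
\end{gather*}
Consequently, for $u,v\le k-d$,
\begin{align}
(K^{(k)})^{-1}_{uv}-G_{uv}={}&\sum\nolimits_{l,l'}\rho_{ll'}(p_lp_{l'})^k\varphi_u(p_l)\varphi_v(p_{l'})\nonumber\\
&+O(C^{u+v}|p|^{4k}),\label{eq:trans}
\end{align}
where $\rho_{ll'}=c_lc_{l'}\sum_{a,a'}p_l^{-a}M_{aa'}p_{l'}^{-a'}$. For $\{p_l,p_{l'}\}=\{p,\bar p\}$, this coefficient is a value of the Hermitian form of $M$. It is therefore a real number $\rho\ge c$.

\emph{Step 5: Mode M3.} By \eqref{eq:trans}, each $G_{uv}$ is a limit of entries in M3. For $d\le2$, the functions used for M2 thus prove the claim.

Let $d\ge3$. Choose distinct roots $q,q'$ other than $\bar p$. The map $b=(q,q',p\bar p)$ has rank three. For an integer $k_0$, put $\omega=|p|^{2k_0}$ and
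\[
f_{(u,v,w)}=(K^{(k_0+w)})^{-1}_{uv}-G_{uv}.
\]
Inserting the formula for $\varphi_u$ in \eqref{eq:trans} puts $f_{(u,v,w)}/\omega$ in the form \eqref{eq:expsum}. The bases are triples $(y,y',p_lp_{l'})$, where $y,y'$ are roots or reciprocals of roots, and they do not depend on $k_0$. After identical terms are collected, Step 1 shows that all other triples differ from $b$ at $s^*$. The amplitudes are bounded uniformly in $k_0$, because $|p_lp_{l'}|\le|p|^2$. For nonreal $p$, the amplitude of $b$ is
\[
\rho\,c_qc_{q'}qq'|p|^2\Bigl[\frac1{(1-pq)(1-\bar pq')}+\frac1{(1-\bar pq)(1-pq')}\Bigr],
\]
where $c_q,c_{q'}$ are the coefficients $c_l$ of $q,q'$. For real $p$, it is half of this expression. It does not depend on $k_0$, and it is bounded away from zero by \eqref{eq:generic}.

Finally, for $|\alpha|\le C_0\ell\le k_0-d$ we have $|E_\alpha|\le C^{C_0\ell}|p|^{2k_0}$. Take $k_0=C_1\ell$ with a sufficiently large integer $C_1$. Then $|E_\alpha|\le(2C_0)^{-\ell}$, and $\omega\ge C^{-\ell}$ for a larger $C$. Step 2 applies with $e=3$.
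\end{proof}

\subsection{Necessary Number Under Irregular Sampling}
The exponents in Theorem~\ref{thm:reg} stop growing with $n$ because of the Toeplitz structure. Without it, the bank \eqref{eq:weights} has optimal order.

\begin{theorem}\label{thm:irr}
For every $n\ge2$ and box $\mathcal S$, and all sufficiently small $\varepsilon>0$,
\[
c\log^{n-1}(1/\varepsilon)\le r_4(\varepsilon)\le C\log^{n-1}(1/\varepsilon).
\]
The lower bound holds for a single sampling sequence that does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:up}. For the lower bound, we sample in widely separated bursts. A \emph{pattern} is a list $0=\theta_0<\theta_1<\cdots<\theta_n$. Put $\mu_a=1/\prod_{a'\ne a}(\theta_a-\theta_{a'})$. The divided difference $\sum_a\mu_ax(t+\theta_a)$ annihilates polynomials of degree less than $n$. For $\sigma_1=1$, its variance is $(1,s)\cdot\lambda$, where
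\begin{equation}\label{eq:lambda}
\lambda_i=\frac{(-1)^i}{(2i-1)!}\sum_{a'<a}\mu_{a'}\mu_a(\theta_a-\theta_{a'})^{2i-1},\quad1\le i\le n.
\end{equation}
Here we used the generalized covariance $(-1)^i|t|^{2i-1}/(2(2i-1)!)$ of $i$-fold integrated white noise. The Appendix shows that the set of these vectors $\lambda$ has an interior point $\lambda^*\in\mathbb R^n$.

Append a burst with a given pattern to any finite sampling sequence, after a gap of length $\Gamma$. Let $t_k$ be its last time, and let $V_k(s)=1/(K(s)^{-1})_{kk}$ be the variance of $x(t_k)$ given the earlier samples. We claim that
\begin{equation}\label{eq:gap}
V_k(s)\to\mu_n^{-2}\,(1,s)\cdot\lambda\qquad(\Gamma\to\infty)
\end{equation}
uniformly on $\mathcal S$. Polynomial extrapolation within the burst shows that $V_k$ is at most the right-hand side. For the reverse inequality, reveal all noises before the gap. The state at the start of the burst still has covariance at least $c\Gamma I$ for $\Gamma\ge1$, owing to $\xi_n$. A prediction error $\sum_a\gamma_ax(t+\theta_a)$ with $\gamma_n=1$ therefore has conditional variance at least
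\[
c\Gamma\sum\nolimits_{i=0}^{n-1}\Bigl(\sum\nolimits_a\gamma_a\theta_a^i\Bigr)^2
\]
plus the contribution of the noises within the burst. The optimal variance is bounded, so these $n$ moments tend to zero. Inverting a Vandermonde matrix gives $\gamma\to\mu/\mu_n$, which proves \eqref{eq:gap}.

Now build one sampling sequence in which each pattern of a countable dense set occurs infinitely often. Choose the gaps so that the relative errors in \eqref{eq:gap} tend to zero. The last diagonal entry of each record gives $|\sum_j\nu_jV_k(s^0)/V_k(s^j)|\le\|\nu\|_*$. Passing to the limit, we find that
\[
F(\zeta):=\sum_j\frac{\nu_j}{\psi(s^j)+s^j\cdot\zeta},\qquad\psi(s):=(1,s)\cdot\lambda^*,
\]
satisfies $|F(\zeta)|\le C\|\nu\|_*$ on a fixed real cube around $0\in\mathbb R^d$. If $\max_j|\nu_j|=1$, then also $|F|\le CN$ on a fixed complex polydisc around $0$.

By the two-constants theorem \cite{ransford}, a holomorphic function bounded by $1$ on a disc and by $\delta\le1$ on its real diameter is bounded by a fixed positive power of $\delta$ on the concentric disc of half the radius. Applying it to one variable at a time gives $|F|\le CN\|\nu\|_*^{\vartheta}$ on a smaller polydisc, with a fixed $\vartheta>0$.

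Let $b(s)=s/\psi(s)$. This map has rank $d$, because $\lambda_1^*>0$. The coefficient of $\zeta^\alpha$ in $F$ is a nonzero integer times $\sum_j\nu_jb(s^j)^\alpha/\psi(s^j)$. Cauchy's estimate yields
\[
\Bigl|\sum\nolimits_j\nu_jb(s^j)^\alpha/\psi(s^j)\Bigr|\le C^{|\alpha|+1}N\|\nu\|_*^{\vartheta}.
\]
Take the $N=\ell^d$ shapes from Lemma~\ref{lem:int} with $\mathcal B=\emptyset$. Sum these bounds against the coefficients of $\Pi_j$, for an index $j$ with $|\nu_j|=1$. We obtain $c-CN2^{-\ell}\le C^\ell\|\nu\|_*^{\vartheta}$. So \eqref{eq:goal} holds with $e=d$, and Lemma~\ref{lem:low} completes the proof.
\end{proof}

\begin{remark}
The lower bounds allow negative weights, chosen with full knowledge of the ensemble and the sampling times. They are worst-case statements, and the hard ensembles grow as $\varepsilon\to0$. They concern the whole error covariance, so a single figure of merit may need fewer averages.
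\end{remark}

\section{Numerical Example}
Consider third-order clocks whose ratios $\sigma_2^j/\sigma_1^j$ and $\sigma_3^j/\sigma_1^j$ each vary by at most a factor $\kappa=4$. Then $\varrho=1/3$, and the formulas of Theorem~\ref{thm:up} give the following guarantees, with the losses rounded up.
\begin{center}
\begin{tabular}{cccc}
\hline
$\ell$ & $\Lambda_\ell-1$ & size in M1 & size in M2--M4\\ \hline
1 & $5.7\times10^{-1}$ & 1 & 1\\
2 & $5.1\times10^{-2}$ & 3 & 3\\
3 & $5.6\times10^{-3}$ & 5 & 6\\
4 & $6.1\times10^{-4}$ & 7 & 10\\
5 & $6.8\times10^{-5}$ & 9 & 15\\ \hline
\end{tabular}
\end{center}
For instance, six runs of the JST-algo with the weights \eqref{eq:weights}, followed by an 18-state Kalman filter, give an error variance within $0.56\%$ of that of the full $3m$-state filter. This holds at every step, for every $m$ and every sampling sequence. By Theorems~\ref{thm:reg} and~\ref{thm:irr}, the linear and quadratic growth of the last two columns cannot be improved in order.

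\section{Conclusion}
In this paper, we determined how many JST averages are needed to approach the Kalman time scale of a heterogeneous ensemble, for noise-free comparisons and noise ratios in a fixed box. The worst-case number is a power of $\log(1/\varepsilon)$. Under regular sampling, the exponent is one plus the number of ends of the record, capped at $n-1$. Under the worst irregular sampling, it is $n-1$. The sharp constants for higher-order clocks and the effect of observation noise are not determined here.

\appendix
\subsubsection*{Proof of Lemma~\ref{lem:int}}
Choose $e$ coordinates $w$ of $s$ for which $\partial b/\partial w$ is invertible at $s^*$, and freeze the other coordinates. Then $w\mapsto b$ has a holomorphic local inverse $w(y)$.

For each $a\le e$, take small closed discs around the distinct values among $b_a(s^*)$ and $b'_a(s^*)$, $b'\in\mathcal B$. Choose them so that the closed discs of twice the radius are disjoint, and so that $w(y)$ is defined and bounded on the doubled polydisc around $b(s^*)$. Let $\mathcal D_a$ be the union of the discs for coordinate $a$, and let $\mathcal D=\prod_a\mathcal D_a$.

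Fix a real cube of values of $w$ around $s^*$, inside $\mathcal N$. Take it so small that $b$ and each $b'$ map it into the component of $\mathcal D$ that contains their value at $s^*$. Let the $s^j$ be the equispaced grid in this cube with $\ell$ points per side, and let $L_j(w)$ be the tensor Lagrange polynomials. In one variable, their denominators have modulus at least $(c/\ell)^{\ell-1}i!\,(\ell-1-i)!\ge C^{-\ell}$. Thus $|L_j|\le C^\ell$ on any fixed bounded subset of $\mathbb C^e$.

Define $\Phi_j(y)=L_j(w(y))$ on the doubled polydisc around $b(s^*)$, and $\Phi_j=0$ on the other doubled polydiscs. Each $\mathcal D_a$ has connected complement. By the Bernstein--Walsh theorem \cite{walsh}, there are linear polynomial interpolation operators of degree $\ell'$ whose error on $\mathcal D_a$ is at most $C\vartheta^{\ell'}$ times the supremum of the function on the doubled discs, for a fixed $\vartheta<1$. Apply them to $\Phi_j$ in each variable, with $\ell'$ a sufficiently large multiple of $\ell$. This gives a polynomial $\Pi_j$ of degree $O(\ell)$ with $|\Pi_j-\Phi_j|\le2^{-\ell}$ on $\mathcal D$. Since $|\Pi_j|\le C^\ell$ on a fixed polydisc, Cauchy's estimates bound the sum of the moduli of its coefficients by $C_0^\ell$. \hfill$\square$

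\subsubsection*{The vectors \eqref{eq:lambda} fill an open set}
Let all ratios $\theta_{a+1}/\theta_a$, $a\ge1$, tend to infinity. For fixed $a\ge1$, the sum $\sum_{a'<a}\mu_{a'}(\theta_a-\theta_{a'})^{2i-1}$ is the divided difference at $\theta_0,\ldots,\theta_{a-1}$ of
\[
y\mapsto-(\theta_a-y)^{2i-2}\Big/\prod\nolimits_{l>a}(y-\theta_l).
\]
By the mean value theorem for divided differences, it equals
\[
\pm\Bigl(\tbinom{2i-2}{a-1}+o(1)\Bigr)\theta_a^{2i-1-a}\prod\nolimits_{l>a}\theta_l^{-1}.
\]
Also $|\mu_a|\sim\theta_a^{-a}\prod_{l>a}\theta_l^{-1}$. Hence the terms of the sum in \eqref{eq:lambda} with index $a$ add up to $\pm(\binom{2i-2}{a-1}+o(1))R_a$, where
\[
R_a=\theta_a^{2i-1-2a}\prod_{l>a}\theta_l^{-2},\qquad
\frac{R_{a+1}}{R_a}=\Bigl(\frac{\theta_{a+1}}{\theta_a}\Bigr)^{2i-1-2a}.
\]
The index $a=i$ dominates, so $\lambda_i$ is asymptotic to a positive constant times $\theta_i^{-1}\prod_{l>i}\theta_l^{-2}$.

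Take $\theta_a=L^{\gamma_a}$ with rationally independent $0<\gamma_1<\cdots<\gamma_n$, and let $L\to\infty$. Distinct monomials in $\lambda_1,\ldots,\lambda_n$ then behave like distinct powers of $L$. So the $\lambda_i$ are algebraically independent rational functions of $\theta_1,\ldots,\theta_n$. By the Jacobian criterion, their Jacobian determinant is not identically zero, and hence it is nonzero at some pattern. The inverse function theorem gives the required open set. \hfill$\square$

\end{document}
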